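# A Short Proof of the Quadratic Penalty Characterization of Optimal Solutions in Linear Programming

Claude

*Autonomous unpublished manuscript*

*Abstract:* For a linear program with finite optimal value, Pınar showed that one minimizer of the quadratic penalty function, at a sufficiently small parameter value, determines the whole primal optimal set and a dual optimal solution. We prove this by constructing a straight line segment of minimizers. The construction takes one compactness argument and uses no duality theorem, multiplier rule or convergence theory for penalty methods. We also deduce that the outer loop of Pınar's algorithm is finite when the minimizers are computed exactly, and we give a counterexample to his conjecture on uniqueness.

*Key Words:* Linear Programming. Quadratic Penalty Functions. Optimal Set. Least-Norm Solution. Finite Termination.

## 1 Introduction

Let $A$ be an $m\times n$ matrix, $b\in\mathbb R^m$ and $c\in\mathbb R^n$. Our subject is the pair of linear programs

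$$[\mathbf P]\qquad \text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge 0,$$

$$[\mathbf D]\qquad \text{maximize } -b^Ty\quad\text{subject to } A^Ty+c=u,\ u\ge 0,$$

together with the penalty function

$$F(x,t)=t\,c^Tx+\tfrac12\|r(x)\|^2+\tfrac12\|x_-\|^2,\qquad t>0. \tag{1}$$

Here $r(x)=Ax-b$, the vector $x_-$ has components $\min(x_i,0)$, and the norm is Euclidean. Let $X$ be the optimal set of [P], and let $M_t$ be the set of minimizers of $F(\cdot,t)$ over $\mathbb R^n$.

Suppose that [P] has a finite optimal value. Pınar [10, Theorem 4] proved that, for small $t$, any point of $M_t$ yields a solution of [D] and, after one linear system is solved, a description of all of $X$. The purpose of this paper is to give a simpler proof of that result, which is Theorem 1 below.

The proof in [10] adapts an analysis of linear $l_1$ estimation [6]; see [11] for a dual version. It describes $M_t$, continues the minimizers piecewise linearly in $t$, and shows that their sign pattern is eventually constant. It then identifies the end of the path using the convergence theorem for penalty methods and the complementary slackness theorem.

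The shortest alternative we know goes through exact regularization. Minimizing $F(\cdot,t)$ is dual to solving [D] with $\frac t2(\|y\|^2+\|u\|^2)$ subtracted from the objective. By results of Mangasarian and Meyer [9] and Mangasarian [7, 8], for small $t$ this problem is solved by the least-norm solution of [D]. Complementary slackness then describes $X$. The work on this route lies in the regularization theorem, whose usual proof combines linear programming duality with multipliers for a second program posed over the optimal set. González-Sanz and Nutz [3] give a proof by extreme points, with the exact threshold, for bounded feasible sets.

We start from the other end of the path. Take a point $x^0\in X$ with as many positive components as possible. For fixed $z$ and small $t$,

$$F(x^0+tz,t)=t\,c^Tx^0+t^2G(z),$$

where $G$ does not depend on $t$. The choice of $x^0$ makes it easy to see that $G$ has a minimizer $z$. The points $x^0+tz$ then minimize $F$, and the rest is linear algebra. No path has to be followed, and no auxiliary constrained program is needed. We use neither Farkas' lemma nor strong duality; the latter is one of the conclusions.

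The ingredients have precedents. Bertsekas and Ozdaglar [1] use a function of the same form as $G$ to describe the least-norm multiplier once multipliers are known to exist. Our compactness step is the standard argument by directions of recession [12, Section 27], and solutions of maximal support are familiar from the theory of strict complementarity. Korman, McCann and Seis [4] approach duality through a quadratic penalty and a passage to the limit. Our contribution is to combine the maximal support choice with the rescaling above into a direct proof of Pınar's theorem.

## 2 A Straight Pathway to the Optimal Set

Throughout, our only assumption is that [P] is feasible and has a finite optimal value. The conditions on the rank, rows and columns of $A$ imposed in [10] are not needed.

We recall the textbook reason why $X$ is nonempty. Let $x$ be feasible, and suppose that $Ah=0$ for some $h\ne0$ supported within the support of $x$. Since the objective is bounded below, the sign of $h$ can be chosen so that $c^Th\le0$ and $h$ has a negative component. Moving along $h$ until a component vanishes shrinks the support without raising the cost. So it suffices to minimize over the feasible points whose supporting columns are linearly independent, and there are finitely many of these.

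The *binary vector* $\theta(x)$ has $\theta_i(x)=1$ if $x_i<0$, and $\theta_i(x)=0$ otherwise. For $\theta\in\{0,1\}^n$ put

$$\Theta=\operatorname{diag}(\theta),\qquad H_\theta=A^TA+\Theta,\qquad \mathcal N_\theta=\ker H_\theta,$$

$$\mathcal D_\theta=\{x : x_i\ge0\text{ whenever }\theta_i=0\}.$$

Since $h^TH_\theta h=\|Ah\|^2+\|\Theta h\|^2$, we have

$$\mathcal N_\theta=\{h: Ah=0,\ \Theta h=0\}. \tag{2}$$

### 2.1 Minimizers of the Penalty Function

The function $F(\cdot,t)$ is convex and continuously differentiable. Hence

$$x\in M_t\iff A^TAx+x_-=A^Tb-tc. \tag{3}$$

The first lemma is [10, Lemma 2], proved here by the usual monotonicity argument.

*Lemma 1: If $x,x'\in M_t$, then $x_-=x'_-$. In particular, $\theta(x)=\theta(x')$.*

*Proof:* Subtract the two instances of (3) and multiply by $x-x'$:

$$\|A(x-x')\|^2+\sum_i(x_i-x_i')\big(\min(x_i,0)-\min(x_i',0)\big)=0.$$

Every term is nonnegative, so every term vanishes. This forces $\min(x_i,0)=\min(x_i',0)$ for each $i$. ■

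Now fix $x^0\in X$ with the largest number of positive components. Let $E$ be the diagonal matrix with $E_{ii}=1$ if $x_i^0=0$, and $E_{ii}=0$ otherwise.

*Lemma 2: There is a vector $z$ such that*

$$A^TAz+(Ez)_-=-c. \tag{4}$$

*Proof:* Equation (4) says that the gradient of

$$G(z)=c^Tz+\tfrac12\|Az\|^2+\tfrac12\|(Ez)_-\|^2$$

vanishes, so it suffices to show that $G$ attains its minimum. Observe first that

$$Ah=0,\quad Eh\ge0,\quad c^Th\le0\quad\Longrightarrow\quad c^Th=0,\quad Eh=0. \tag{5}$$

Indeed, for small $\varepsilon>0$ the point $x^0+\varepsilon h$ is feasible, costs no more than $x^0$, and is positive wherever $x^0$ is. It is therefore optimal, and by the choice of $x^0$ it has no further positive component.

Let $L=\{h:Ah=0,\ Eh=0\}$. For $h\in L$, applying (5) to $h$ or $-h$ gives $c^Th=0$. Thus $G$ is invariant under translation by $L$. It remains to show that the closed set $\{z\in L^\perp:G(z)\le0\}$, which contains $0$, is bounded.

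If it is not, it contains a sequence $z_k$ such that $\|z_k\|\to\infty$ and $z_k/\|z_k\|$ tends to a unit vector $h\in L^\perp$. We have

$$0\le\tfrac12\|Az_k\|^2+\tfrac12\|(Ez_k)_-\|^2\le-c^Tz_k.$$

Dividing by $\|z_k\|$ gives $c^Th\le0$ in the limit. Dividing by $\|z_k\|^2$ gives $Ah=0$ and $Eh\ge0$. By (5), $h\in L$, a contradiction. ■

### 2.2 Description of the Optimal Solutions

*Theorem 1: Suppose that [P] has a finite optimal value. There are a binary vector $\theta$ and a number $t_0>0$ with the following properties.*

*(a) For $0<t\le t_0$, the set $M_t$ is nonempty and all its points have binary vector $\theta$.*

*(b) Let $t$ be any positive number and $x_t$ any point of $M_t$ with $\theta(x_t)=\theta$. The system $H_\theta d=c$ is consistent, and for each of its solutions $d$,*

$$X=(x_t+td+\mathcal N_\theta)\cap\mathcal D_\theta. \tag{6}$$

*Moreover, the pair*

$$y^*=\frac1t\,r(x_t),\qquad u^*=-\frac1t\,\Theta x_t \tag{7}$$

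*solves [D] and does not depend on the choice of $t$ and $x_t$.*

*Proof:* Take $z$ from Lemma 2 and put $\theta=\theta(Ez)$.

(a) Choose $t_0>0$ such that $x_i^0+t_0z_i\ge0$ whenever $x_i^0>0$. For $0<t\le t_0$ we then have $(x^0+tz)_-=t(Ez)_-$. So $x^0+tz$ has binary vector $\theta$, and it satisfies (3) by (4) and $Ax^0=b$. Lemma 1 gives the same binary vector to every other point of $M_t$.

(b) By construction, $\Theta x^0=0$ and $\Theta z=(Ez)_-$. Together with (4) and (3), this gives

$$H_\theta x^0=A^Tb,\qquad H_\theta z=-c,\qquad H_\theta x_t=A^Tb-tc. \tag{8}$$

Thus $-z$ solves $H_\theta d=c$, and $x_t-x^0-tz\in\mathcal N_\theta$. By (2),

$$y^*=Az,\qquad u^*=-(Ez)_-,$$

whatever $t$ and $x_t$ are. The vector $u^*$ is nonnegative, and it is positive exactly where $\theta_i=1$. Equation (4) reads $A^Ty^*+c=u^*$, so $(y^*,u^*)$ is feasible in [D].

For any $x$ feasible in [P] and any $(y,u)$ feasible in [D],

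$$c^Tx+b^Ty=u^Tx\ge0. \tag{9}$$

For $(y^*,u^*)$, the right side vanishes exactly when $\Theta x=0$, and this happens at $x^0$. Hence $(y^*,u^*)$ solves [D], and

$$X=\{x:Ax=b,\ \Theta x=0,\ x\ge0\}.$$

Finally, if $H_\theta d=c$, then $H_\theta(x_t+td)=H_\theta x^0$ by (8). Using (2) again,

$$x_t+td+\mathcal N_\theta=x^0+\mathcal N_\theta=\{x:Ax=b,\ \Theta x=0\}.$$

Intersecting with $\mathcal D_\theta$ gives (6). ■

This proves [10, Theorem 4] in full. That theorem concerns any interval $(0,t_0]$ on which the binary vector of $M_t$ is constant. By (a), the constant must be our $\theta$. So (b) applies on the whole interval, even if it is longer than the one constructed in the proof.

The rest of the paper draws consequences. The first recovers the formula for the minimizers in [10, Theorem 2]. Let $\mathcal C_\theta=\{x\in\mathcal D_\theta:\Theta x\le0\}$.

*Corollary 1: Let $t$, $x_t$ and $d$ be as in Theorem 1(b). If $s>0$ and some point of $M_s$ has binary vector $\theta$, then*

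$$M_s=(x_t+(t-s)d+\mathcal N_\theta)\cap\mathcal C_\theta.$$

*Proof:* By Lemma 1, $M_s\subseteq\mathcal C_\theta$. On $\mathcal C_\theta$ we have $x_-=\Theta x$, so (3) at parameter $s$ becomes $H_\theta x=A^Tb-sc=H_\theta(x_t+(t-s)d)$. ■

The least-norm property known from [7, 9] also follows.

*Corollary 2: The pair $(y^*,u^*)$ in (7) has the least norm among the solutions of [D].*

*Proof:* If $(y,u)$ solves [D], then $u^Tx^0=0$ by (9), so $u=Eu$. Since $-Ez\le u^*$,

$$\|y^*\|^2+\|u^*\|^2=z^TH_\theta z=-c^Tz=y^TAz-u^TEz\le y^Ty^*+u^Tu^*.$$

The Cauchy–Schwarz inequality finishes the proof. ■

By (6), $X$ is a single point if $\mathcal N_\theta=\{0\}$. Conjecture 1 of [10] asserts the converse, which is false.

*Example 1:* Let $A=(1\ \ 1\ \ {-1})$, $b=0$ and $c=(-1,-1,2)^T$. On the feasible set, $c^Tx=x_3=x_1+x_2$, so $X=\{0\}$. The point $x_t=(0,0,-t)^T$ satisfies (3) for every $t>0$. Hence $\theta=(0,0,1)$, and $\mathcal N_\theta$ contains $(1,-1,0)^T$.

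## 3 Finite Termination

Theorem 1 also shortens the analysis of the outer loop of the algorithm in [10]. We assume that minimizers of $F$ are computed exactly. For the finiteness of the inner Newton iteration, [10] appeals to [5], and we do not revisit that question.

Minimizers exist for every $t>0$. Indeed, $c=u^*-A^Ty^*$ and $u^{*T}x\ge u^{*T}x_-$, so completing squares in (1) shows that $F(\cdot,t)$ is bounded below. The Frank–Wolfe theorem [2] says that a quadratic function bounded below on a nonempty polyhedron attains its minimum there. We apply it on each closed orthant.

Given $t>0$ and $x\in M_t$, define the *extended binary vector* $\bar\theta$ by $\bar\theta_i=1$ if $x_i\le0$, and $\bar\theta_i=0$ otherwise. Then $\bar\Theta x=x_-$, so $H_{\bar\theta}x=A^Tb-tc$. By (2), $A^Tb$ is orthogonal to the kernel of the symmetric matrix $H_{\bar\theta}$, and therefore lies in its range. Hence $H_{\bar\theta}d=c$ is consistent. Take any solution $d$ and put

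$$\hat x=x+td,\qquad y=r(x)/t,\qquad g=c^T\hat x+b^Ty.$$

The loop stops if $g=0$ and $\hat x\ge0$. Otherwise it takes one of two steps.

*Case 1:* If $g=0$, let $\alpha$ be the least positive number at which a component of $x+\alpha td$ that is positive in $x$ vanishes. Replace $(x,t)$ by $(x+\alpha td,(1-\alpha)t)$.

*Case 2:* If $g\ne0$, replace $t$ by any value in $(0,0.9t]$, and $x$ by any minimizer for the new value.

*Lemma 3: The gap satisfies $tg=-\|r(\hat x)\|^2-\|\bar\Theta\hat x\|^2$.*

*Proof:* We have $H_{\bar\theta}\hat x=A^Tb$. Multiplying by $\hat x$ gives

$$\|r(\hat x)\|^2+b^Tr(\hat x)+\|\bar\Theta\hat x\|^2=0.$$

Also $tg=(A^Tb-H_{\bar\theta}x)^T\hat x+b^Tr(x)=b^Tr(\hat x)$. ■

*Theorem 2: Suppose that [P] has a finite optimal value. Started from any $t>0$ and $x\in M_t$, the loop above stops after finitely many steps, with $\hat x$ optimal in [P] and $(y,A^Ty+c)$ optimal in [D].*

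*Proof:* We treat Case 1 by the active set argument of [10, Lemma 7]. Lemma 3 gives $\hat x_i=0$ whenever $x_i\le0$. So each negative component of $\hat x$ is positive in $x$, and $0<\alpha<1$. In the new point $x'=(1-\alpha)x+\alpha\hat x$, the nonpositive components of $x$ stay nonpositive. The others stay nonnegative, and at least one of them vanishes. Thus $x'_-=\bar\Theta x'$ and $H_{\bar\theta}x'=A^Tb-(1-\alpha)tc$, so $x'\in M_{(1-\alpha)t}$. Since the number of nonpositive components grows, Case 1 occurs at most $n$ times in succession.

The parameter decreases strictly at every step, and Case 2 multiplies it by at most $0.9$. So Case 2 occurs only finitely often with $t>t_0$. For $t\le t_0$, Theorem 1 shows that the system

$$Aw=b+sy^*,\qquad \bar\Theta w=-su^* \tag{10}$$

has the solution $w=x$ at $s=t$. If it also has a solution $w$ at $s=0$, then $H_{\bar\theta}(\hat x-w)=0$, and $g=0$ by (2) and Lemma 3.

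For fixed $\bar\theta$, the values of $s$ at which (10) is solvable form an affine subset of $\mathbb R$. If this subset omits $0$, it has at most one element. Hence Case 2 occurs at most once for each $\bar\theta$ with $t\le t_0$, and the loop stops.

At termination, $\hat x$ is feasible by Lemma 3, and $A^Ty+c=-x_-/t\ge0$ by (3). Since $g=0$, both solutions are optimal by (9). ■

## 4 Conclusions

For a linear program with finite optimal value, Pınar's characterization reduces to the solvability of one equation, (4), in which the penalty parameter does not appear. At an optimal point of maximal support, solvability follows from compactness. A solution $z$ supplies the segment of minimizers $x^0+tz$, the limiting binary vector and the least-norm dual solution. The description of the optimal set then follows from the three linear identities (8) and the weak duality relation (9).

## References

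- [1] Bertsekas DP, Ozdaglar AE (2002) Pseudonormality and a Lagrange multiplier theory for constrained optimization. *J Optim Theory Appl* 114:287–343
- [2] Frank M, Wolfe P (1956) An algorithm for quadratic programming. *Naval Research Logistics Quarterly* 3:95–110
- [3] González-Sanz A, Nutz M (2024) Quantitative convergence of quadratically regularized linear programs. arXiv:2408.04088
- [4] Korman J, McCann RJ, Seis C (2013) A penalization approach to linear programming duality with application to capacity constrained transport. arXiv:1309.3022
- [5] Madsen K, Nielsen HB (1990) Finite algorithms for robust linear regression. *BIT* 30:682–699
- [6] Madsen K, Nielsen HB, Pınar MÇ (1994) New characterizations of $l_1$ solutions to overdetermined systems of linear equations. *Operations Research Letters* 16:159–166
- [7] Mangasarian OL (1984) Normal solutions of linear programs. *Mathematical Programming Study* 22:206–216
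- [8] Mangasarian OL (2004) A Newton method for linear programming. *J Optim Theory Appl* 121:1–18
- [9] Mangasarian OL, Meyer RR (1979) Nonlinear perturbation of linear programs. *SIAM J Control Optim* 17:745–752
- [10] Pınar MÇ (1996) Linear programming via a quadratic penalty function. *Mathematical Methods of Operations Research* 44:345–370
- [11] Pınar MÇ (1997) Piecewise-linear pathways to the optimal solution set in linear programming. *J Optim Theory Appl* 93:619–634
- [12] Rockafellar RT (1970) *Convex analysis*. Princeton University Press, Princeton
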